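# Reinforcement Learning with Linearly Realizable Value Functions in a Dimension-Free Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed for reinforcement learning (RL) when the action-value function of every policy is linear in $d$ known features. The transitions need not be linear, and the initial states are drawn independently from an unknown distribution. For horizon $H$ and $K$ episodes, we give an algorithm with regret $\tilde O(dH^2\sqrt K+d^9H^7K^{4/9})$. It uses $3(H+1)+\lceil\log_2\log_2K\rceil$ batches on a grid fixed in advance, so the number of batches does not depend on the dimension. The leading regret term is optimal in $d$ and $K$ up to logarithms, and the number of batches matches the lower bound for tabular problems up to a logarithmic factor on $H$. The algorithm runs only deterministic policies and switches between them $O(dH\log\log K)$ times, which is optimal. We also show that $H+1$ batches suffice to find a near-optimal policy with polynomially many samples. The results need no norm bound on the features or the parameters.

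## 1 Introduction

Linear function approximation is the basic model of RL in large state spaces. Much of its theory concerns linear Markov decision processes (MDPs), in which the transition kernel itself is linear in the features (Jin et al., 2020). A weaker and more direct assumption is that the features represent the action-value function of every policy. This is called *linear $Q^\pi$-realizability*. It allows highly nonlinear dynamics, and whether it permits sample-efficient online learning at all was open until the work of Weisz et al. (2023).

In applications such as clinical trials, episodes run in parallel and each new round of data collection is expensive. Wang et al. (2021) studied this constraint for linear MDPs. With $T=KH$, they obtained regret $\tilde O(\sqrt{d^3H^3T})$ using either $\sqrt{T/(dH)}$ predetermined batches or $O(dH\log T)$ adaptive policy switches. They also proved that order $\sqrt T$ batches are necessary when an adversary chooses the initial states.

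With independent initial states, far fewer rounds can suffice. Tabular MDPs admit $\sqrt K$ regret with $O(H+\log\log K)$ batches (Zhang et al., 2022), and linear MDPs can be explored in $H$ rounds (Huang et al., 2022; Zhang et al., 2025). These methods plan each round by predicting which features an untried policy will visit. Under $Q^\pi$-realizability such predictions can be wrong on an unknown set of states. Weisz et al. (2023) repair them one direction at a time, with new rollouts between repairs. This suggests that the number of rounds might have to grow with $d$.

We show that it does not. Our contributions are the following.

- For the *batch learning model*, we find an $\alpha$-optimal policy in $H+1$ batches with $\tilde O(d^5H^7/\alpha^2+d^{13}H^8/\alpha)$ episodes (Theorem 4.1). We then obtain regret $\tilde O(d\sqrt{H^3T})$, plus a lower-order term, with $O(H+\log\log K)$ batches (Theorem 4.2). To our knowledge, no dimension-free bound on the number of batches was known under $Q^\pi$-realizability.
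- For the *rare policy switch model*, the same regret is attained with $O(dH\log\log K)$ switches between deterministic policies (Theorem 5.1). This matches the lower bound for tabular MDPs.

The main new step reconciles predicted and measured feature averages without further interaction. It produces a vector that is close to the prediction, yet that no value function can distinguish from the measurement.

Our results are information-theoretic. We do not claim computational efficiency, we assume exact realizability, and the leading regret term is a factor $\sqrt H$ above the known lower bound.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the two adaptivity models, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. For an invertible matrix $Z$, we write $\|x\|_Z=\|Z^{-1}x\|_\infty$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors, including those in the number of actions.

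## 2 Related Works

**Reinforcement Learning with Linearly Realizable Values.** Lattimore et al. (2020) studied $Q^\pi$-realizability with a generative model. Weisz et al. (2023) gave an online algorithm with sample complexity $\tilde O(d^7H^{11}/\alpha^2)$. Unlike ours, it tolerates a small misspecification. Their key observation is that the problem behaves like a linear MDP once the states where all actions are nearly equivalent are skipped. Lemma A.1 is an exact form of that observation, and we also borrow their use of a default action. Tkachuk et al. (2024) and Zheng (2026) study the offline problem with trajectory data. Ke et al. (2026) give an efficient online algorithm for deterministic dynamics.

**Reinforcement Learning with Limited Adaptivity.** Bai et al. (2019) introduced switching costs in RL. For tabular MDPs, Qiao et al. (2022) showed that the optimal switching cost is $\Theta(HSA\log\log T)$. Zhang et al. (2022) showed that $O(H+\log\log K)$ batches suffice and that $\Omega(H/\log_AK+\log\log K)$ are needed. For linear MDPs and related classes closed under Bellman backups, $\tilde O(dH)$ switches suffice (Wang et al., 2021; Gao et al., 2021; Zhao et al., 2024).

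Huang et al. (2022) and Qiao and Wang (2023) explore linear MDPs stage by stage under reachability assumptions, which Zhang et al. (2025) remove. We follow this line in exploring one stage per batch and in truncating features that are hard to reach. In a different, discounted query model, Johnson et al. (2024) show that the number of batches must grow with $d$.

Our designs use barycentric spanners (Awerbuch and Kleinberg, 2008), which were applied to sets of policies by Golowich et al. (2022) and Mhammedi et al. (2023). Our last step treats policies as the arms of a linear bandit, an idea also used by Wagenmaker and Jamieson (2022). It runs the elimination method of Lattimore et al. (2020) on the doubly logarithmic grid of Cesa-Bianchi et al. (2013).

## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has a countable state space $\mathcal S$ and stages $h\in[H]$. At stage $h$ and state $s$, the action set $\mathcal A_h(s)$ has at most $A$ elements. The rewards $r_h(s,a)\in[0,1]$ and the transitions $\mathbb P_h(\cdot\mid s,a)$ are unknown. Each episode starts from an independent draw of a fixed unknown distribution.

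Policies are Markov and may be randomized. We write $Q_h^\pi,V_h^\pi,Q_h^*,V_h^*$ for the usual value functions, $J(\pi)=\mathbb E V_1^\pi(s_1)$, and $J^*=\max_\pi J(\pi)$. A policy is $\alpha$-optimal if $J(\pi)\ge J^*-\alpha$. If $\pi^k$ is run in episode $k$, then
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big(J^*-J(\pi^k)\big).$$
We often use the performance difference identity
$$J(\pi)-J(\nu)=\sum_{h=1}^H\mathbb E_\pi\big[Q_h^\nu(s_h,a_h)-V_h^\nu(s_h)\big].\tag{1}$$

### 3.2 Linear Function Approximation

**Assumption 3.1.** There are known features $\phi_h(s,a)\in\mathbb R^d$ with the following property. For every policy $\pi$ and stage $h$, some $\theta_h^\pi\in\mathbb R^d$ satisfies $Q_h^\pi(s,a)=\langle\phi_h(s,a),\theta_h^\pi\rangle$ for all $(s,a)$.

Linear MDPs satisfy this assumption (Jin et al., 2020), as do tabular MDPs with $d=SA$. It is preserved when actions are deleted. We assume that the features of each stage span $\mathbb R^d$. Otherwise we work in their span, which can only decrease the dimension.

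### 3.3 Models for Limited Adaptivity

In the *batch learning model*, the episodes are divided in advance into $B$ consecutive batches. At the start of a batch, the agent commits to the policies of all its episodes. It receives the data when the batch ends. A batch may thus contain a list of policies, as in batched bandits. This corresponds to deploying one mixture policy in the sense of Huang et al. (2022).

In the *rare policy switch model*, every $\pi^k$ is deterministic, and adaptivity is measured by $N_{\rm switch}=\sum_{k<K}\mathbf 1\{\pi^k\ne\pi^{k+1}\}$.

In the algorithms and proofs we divide the rewards by $H$, so all values lie in $[0,1]$. The theorems are stated on the original scale.

## 4 RL in the Batch Learning Model

### 4.1 Exploration in $H+1$ Batches

Algorithm 1 runs $O(dH)$ policies for $n$ episodes each. It expresses the value of every policy in a large class as a combination of their empirical returns with bounded coefficients. For a large absolute constant $C_0$, set
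$$L=\log\frac{2dAHK}{\delta},\qquad \varepsilon=\frac{C_0d^2H^2L}{\sqrt n},\qquad \eta=(64d^4H\varepsilon)^2,\qquad \kappa=\frac{8dH}{\eta}.\tag{2}$$

**Probes.** Fix any deterministic *default policy* $\pi^0$ and let
$$\psi_h(s,a)=\phi_h(s,a)-\phi_h(s,\pi_h^0(s)).$$
A *rule* $\sigma$ at stage $h$ selects an action at each state, and we write $\psi^\sigma(s)=\psi_h(s,\sigma(s))$. For a subspace $W\subseteq\mathbb R^d$, let
$$\mathcal R_h(W)=\{s:\ \langle\theta,\psi_h(s,a)\rangle\ne0\text{ for some }\theta\in W,\ a\in\mathcal A_h(s)\}.$$
For an invertible matrix $Z$, a *$Z$-probe* is a rule $\sigma$ together with a weight $\chi:\mathcal S\to[0,1]$, of one of two kinds. Ties are broken in a fixed order.

- A *greedy probe* is given by a vector $w$ and a subspace $W$. On $\mathcal R_h(W)$, the rule maximizes $\langle w,\psi_h(s,a)\rangle$ over the actions with $\|\psi_h(s,a)\|_Z\le\kappa$. Elsewhere it takes the default action. The weight is $\chi\equiv1$.
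- A *frontier probe* is given by a subspace $W$, an index $k\in[d]$ and a sign $\pm$. The rule maximizes $\|\psi_h(s,a)\|_Z$. The weight is $\min\{1,\kappa/\|\psi^\sigma(s)\|_Z\}$ if $s\in\mathcal R_h(W)$ and $\pm(Z^{-1}\psi^\sigma(s))_k>0$, and is zero otherwise.

In both cases $\|\chi(s)\psi^\sigma(s)\|_Z\le\kappa$.

**Experiments.** The algorithm builds sets of rules $\Sigma_1,\dots,\Sigma_H$. Let $\Pi_{<h}=\Sigma_1\times\dots\times\Sigma_{h-1}$ and $\Pi=\Pi_{<H+1}$.

An *experiment* $e$ at stage $h$ consists of a prefix $\pi\in\Pi_{<h}$ and a probe $(\sigma,\chi)$. It runs $n$ episodes that follow $\pi$, then $\sigma$ at stage $h$, and then $\pi^0$. It also runs $n$ episodes that follow $\pi$ and then $\pi^0$ from stage $h$ on. Let $\hat{\mathbb E}_e^+$ and $\hat{\mathbb E}_e^-$ be the two empirical averages. For a function $Y$ of the trajectory, put
$$\Delta_e[Y]=\hat{\mathbb E}_e^+[\chi(s_h)Y]-\hat{\mathbb E}_e^-[\chi(s_h)Y].$$

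Let $\hat{\mathbb E}^0$ be the average over $n$ episodes of $\pi^0$. The algorithm selects a set $\mathcal E_g$ of $d$ experiments at each stage $g$. For $e\in\mathcal E_g$ it computes coefficients $c_e^\pi$ that depend only on $\pi_1,\dots,\pi_g$. These define a signed measure on the states of stage $h$, and a value estimate:
$$m_h^\pi[f]=\hat{\mathbb E}^0[f(s_h)]+\sum_{g<h}\sum_{e\in\mathcal E_g}c_e^\pi\Delta_e[f(s_h)],$$
$$\hat J(\pi)=\hat{\mathbb E}^0\Big[\sum_lr_l\Big]+\sum_{g\le H}\sum_{e\in\mathcal E_g}c_e^\pi\Delta_e\Big[\sum_{l\ge g}r_l\Big].\tag{3}$$

**Flows.** An experiment $e=(\pi,\sigma,\chi)$ at stage $h$ has a *predicted flow* $\hat z_e=m_h^\pi[\chi\psi^\sigma]$ and, once it is run, a *measured flow* $z_e=\hat{\mathbb E}_e^+[(\chi\psi^\sigma)(s_h)]$. Neither is suitable for computing the coefficients. Predicted flows would multiply the error by $\mathrm{poly}(d)$ at every stage. Measured flows may fail even to span the predicted ones, because the dynamics are not linear.

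We therefore combine them. For $E\subseteq\mathcal S$, let
$$\mu_e(E)=\hat{\mathbb E}_e^+[(\mathbf 1_E\chi\psi^\sigma)(s_h)]-m_h^\pi[\mathbf 1_E\chi\psi^\sigma].$$
With $Z_h$ as in Algorithm 1, say that $\theta\in\mathbb R^d$ *passes* if
$$\big\|\mu_e\big(\mathcal R_h(\operatorname{span}\theta)\setminus\mathcal R_h(W)\big)\big\|_{Z_h}\le\frac1{2d^2}\quad\text{for every subspace }W.\tag{4}$$
Let $\bar U_e$ be the span of the passing vectors. The *corrected flow* is
$$\tilde z_e=\hat z_e+\mu_e\big(\mathcal R_h(\bar U_e)\big).\tag{5}$$
For initialization we also use *dummy experiments*. A dummy has $\Delta_e\equiv0$ and $\hat z_e=z_e=\tilde z_e=\phi_h(s,a)/n$ for some pair $(s,a)$.

> **Algorithm 1: Explore$(n)$**
>
> 1. Run $\pi^0$ for $n$ episodes, as one batch.
> 2. For $h=1,\dots,H$:
>    - (a) Start a list with $d$ dummies whose flows are linearly independent.
>    - (b) Let $\mathcal E_h$ consist of $d$ list members whose predicted flows form a matrix $Z_h$ of largest absolute determinant. If an experiment $e$ with a prefix in $\Pi_{<h}$ and a $Z_h$-probe has $\|\hat z_e\|_{Z_h}>2$, add it to the list and repeat (b).
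>    - (c) Run the experiments in $\mathcal E_h$, as one batch. For a dummy, run $\pi^0$ for $2n$ episodes and discard the data.
>    - (d) Let $\tilde Z_h$ be the matrix of their corrected flows.
>    - (e) Let $\Sigma_h$ be the set of rules of greedy $Z_h$-probes. For $\pi\in\Pi_{<h+1}$, set $(c_e^\pi)_{e\in\mathcal E_h}=\tilde Z_h^{-1}m_h^\pi[\psi^{\pi_h}]$.

Taking $W=\{0\}$ shows that $\pi_h^0\in\Sigma_h$. Lemma B.1 shows that the algorithm is always well defined.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\alpha,\delta\in(0,1)$. For a suitable $n$, Algorithm 1 uses $H+1$ batches and*
$$K=(2dH+1)n=\tilde O\Big(\frac{d^5H^7}{\alpha^2}+\frac{d^{13}H^8}{\alpha}\Big)$$
*episodes. With probability at least $1-\delta$, every maximizer of $\hat J$ over $\Pi$ is $\alpha$-optimal.*

### 4.2 Algorithm and Regret Analysis

To control the regret, we delete bad actions between calls to Algorithm 1. Once every remaining policy is fairly good, the value becomes an almost linear function of the predicted flows. From then on the problem is a linear bandit, and no further stage-by-stage exploration is needed.

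**Pruning.** For a prefix $\pi$, let $\hat v(\pi)$ be the largest value of $\hat J$ among its completions in $\Pi$. Let $\mathcal C_h$ be the set of $\theta$ such that $|\langle\theta,\psi_h(s,a)\rangle|\le1$ for all $(s,a)$ and
$$\big|\langle\theta,m_h^\pi[\psi^\sigma]\rangle-\hat v(\pi,\sigma)+\hat v(\pi,\pi_h^0)\big|\le5(\varepsilon+\eta)\quad\text{for all }\pi\in\Pi_{<h},\ \sigma\in\Sigma_h.\tag{6}$$
At $(h,s)$ we keep the actions that maximize $\langle\theta,\psi_h(s,\cdot)\rangle$ for some $\theta\in\mathcal C_h$. If $\mathcal C_h$ is empty, we keep all actions. Put $\gamma=\min\{1,97dH(\varepsilon+\eta)\}$.

> **Algorithm 2** (stopped after $K$ episodes)
>
> 1. Run Explore$(\lceil K^{4/9}\rceil)$ and prune.
> 2. Run Explore$(\lceil K^{6/9}\rceil)$ on the remaining actions and prune.
> 3. Run Explore$(\lceil K^{7/9}\rceil)$ on the remaining actions. Let $\varepsilon_i,\eta_i,\gamma_i$ be the parameters of call $i$, and let $\Pi$ and $m$ come from call 3. Set
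> $$D=dH+1,\qquad x^\pi=\big(1,m_1^\pi[\psi^{\pi_1}],\dots,m_H^\pi[\psi^{\pi_H}]\big),\qquad \zeta=H\big(\varepsilon_3\sqrt{2\gamma_2}+\varepsilon_3^2\big).$$
> Let $\mathcal X_1=\{x^\pi:\pi\in\Pi\}$, and fix one representative policy for each element.
> 4. For $k=1,2,\dots$, let $N_k=\max\{4D,\lceil K^{1-2^{-k}}\rceil\}$ and run one batch of length $2N_k$:
>    - (a) Choose a distribution $p$ on at most $4D$ points of $\mathcal X_k$ such that $x^\top(\mathbb E_{y\sim p}\,yy^\top)^{-1}x\le9D$ for all $x\in\mathcal X_k$. The inverse is taken on the span of $\mathcal X_k$.
>    - (b) Run the representative of each $x$ for $\lceil N_kp(x)\rceil$ episodes, and fit $\hat\vartheta$ to the returns by least squares. Repeat the last policy until the batch ends.
>    - (c) Let $\mathcal X_{k+1}$ consist of the $x\in\mathcal X_k$ for which $\langle x,\hat\vartheta\rangle$ is within $2w_k$ of the maximum, where $w_k=C\big(D\sqrt{\log(K/\delta)/N_k}+\sqrt D\,\zeta\big)$.

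Each call chooses its default policy among the remaining actions. The set $\mathcal X_1$ is finite, because $x^\pi$ depends only on the actions of $\pi$ at the states that occur in the data.

**Theorem 4.2.** *Let Assumption 3.1 hold, and let $K\ge4$ and $\delta\in(0,1)$. Algorithm 2 uses at most $3(H+1)+\lceil\log_2\log_2K\rceil$ batches, with lengths fixed in advance. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)=O\Big(dH^2\sqrt{K\log(K/\delta)}\,\log\log K+d^9H^7L^2K^{4/9}\Big).$$

**Remark 4.3.** The leading term is $\tilde O(d\sqrt{H^3T})$ and does not involve $A$. Fully adaptive algorithms incur regret $\Omega(dH\sqrt T)$ for large $T$, even in linear MDPs (Zhou et al., 2021). So the dependence of this term on $d$ and $T$ is optimal up to logarithms.

**Remark 4.4.** Both terms in the number of batches are needed. Regret $\tilde O(\sqrt K)$ requires $\Omega(\log\log K)$ batches already for multi-armed bandits (Gao et al., 2019).

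For the horizon, the standard combination lock (Huang et al., 2022; Zhang et al., 2022) applies to our model. It has two states, two actions and a uniformly random code in $\{0,1\}^H$, and it pays one only if the whole code is entered. Let $\ell=\lceil\log_22K\rceil$. With probability at least $1/2$, no episode guesses $\ell$ bits that were unknown at the start of its batch. Each batch then reveals at most $\ell$ bits, so $B\le H/\ell$ forces expected regret at least $K/2$.

## 5 RL in the Rare Policy Switch Model

Every policy run by Algorithm 2 is deterministic, since the weights $\chi$ enter only the estimates. We may therefore run the policies of each batch one after another.

**Theorem 5.1.** *Under the conditions of Theorem 4.2, Algorithm 2 attains the same regret bound with*
$$N_{\rm switch}\le3(2dH+1)+4(dH+1)\lceil\log_2\log_2K\rceil.$$

**Remark 5.2.** For tabular MDPs with $S\le A^{H/2}$, regret $\tilde O(\sqrt T)$ requires $\Omega(HSA\log\log T)$ switches between deterministic policies (Qiao et al., 2022). These MDPs satisfy Assumption 3.1 with $d=SA$. Hence the order $dH\log\log K$ cannot be improved.

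## 6 Conclusions

Linear $Q^\pi$-realizability requires essentially no more adaptivity than tabular RL. With independent initial states, $O(H+\log\log K)$ batches and $O(dH\log\log K)$ policy switches suffice for $\sqrt K$ regret, and the leading term is optimal in the dimension. It remains open to remove the extra factor $\sqrt H$, to reduce the large polynomial in the lower-order term, and to obtain the same adaptivity in polynomial time or under misspecification.

## Appendix A. Proofs of Theorems 4.1, 4.2 and 5.1

Consider one call to Algorithm 1. All definitions refer to the MDP on which that call is run.

Let $U_h$ be the span of the parameters $\theta_h^\pi$ of all policies, and let $\mathcal R_h=\mathcal R_h(U_h)$. The algorithm knows neither. A bounded function $f$ on the states of stage $h$ is *admissible* if it vanishes outside $\mathcal R_h$. Put
$$q(f)=\sup_\pi\mathbb E_\pi|f(s_h)|,$$
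where the supremum is over all policies. The first lemma says that admissible functions have linear backups.

**Lemma A.1** (after Weisz et al., 2023). *Let $f$ be admissible at stage $h$. For every policy $\pi$ and every $g<h$, some $\theta\in U_g$ satisfies*
$$\mathbb E_\pi[f(s_h)\mid s_g=s,a_g=a]=\langle\phi_g(s,a),\theta\rangle\quad\text{for all }(s,a).$$

The cost of restricting attention to $\Pi$ is controlled by
$$F_h(s)=\mathbf 1\{s\in\mathcal R_h\}\min\Big\{1,\ \max_a\frac{\|\psi_h(s,a)\|_{Z_h}}\kappa\Big\},\qquad p_h=\sup_{\pi\in\Pi_{<h}}\mathbb E_\pi F_h(s_h).$$
For a prefix $\pi$, let $v(\pi)$ be the value of following $\pi$ and then acting optimally.

**Lemma A.2.** *Every prefix $\pi\in\Pi_{<h}$ has a completion in $\Pi$ of value at least $v(\pi)-\sum_{l\ge h}p_l$. Moreover, every admissible $f:\mathcal S\to[0,1]$ at stage $h$ satisfies*
$$q(f)\le\sup_{\pi\in\Pi_{<h}}\mathbb E_\pi f(s_h)+\sum_{g<h}p_g.$$

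A *test* at stage $h$ is a function $t$ with $|t|\le2$ of the form
$$t(s)=\mathbf 1\{s\in\mathcal R_h(W)\setminus\mathcal R_h(W')\}\ \chi(s)\,\langle u,\psi^\sigma(s)\rangle.$$
Here $u\in\mathbb R^d$, the sets $W,W'$ are subspaces, and $(\sigma,\chi)$ is a $Z$-probe for some invertible $Z$. The choice $W=\mathbb R^d$, $W'=\{0\}$ makes the indicator redundant. The class of tests does not depend on the data of the call. The next lemma is the core of the analysis.

**Lemma A.3.** *With probability at least $1-\delta/4$, the following hold for all $h\in[H]$.*

*(a) For every $\pi\in\Pi_{<h}$ and every admissible test with $|t|\le1$,*
$$|m_h^\pi[t]-\mathbb E_\pi t(s_h)|\le\varepsilon\sqrt{q(t)}+\varepsilon^2.$$

*(b) $p_h\le\eta/H$.*

*(c) For every $\pi\in\Pi$, $\ |\hat J(\pi)-J(\pi)|\le\varepsilon+\varepsilon^2$.*

The remaining three lemmas analyze the steps of Algorithm 2.

**Lemma A.4.** *On the event of Lemma A.3, pruning keeps every optimal action. Every policy that uses only the remaining actions is $\gamma$-optimal.*

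**Lemma A.5.** *Suppose every policy of the MDP is $\gamma'$-optimal. On the event of Lemma A.3, some $\vartheta\in\mathbb R^D$ satisfies*
$$|J(\pi)-\langle x^\pi,\vartheta\rangle|\le H\big(\varepsilon\sqrt{2\gamma'}+\varepsilon^2\big)\quad\text{for all }\pi\in\Pi.$$

**Lemma A.6.** *The distributions in step 4(a) exist. Suppose that $|J(\pi)-\langle x^\pi,\vartheta\rangle|\le\zeta$ on $\Pi$. With probability at least $1-\delta/4$, the regret of step 4 relative to $\sup_\Pi J$ is*
$$O\big(D\sqrt{K\log(K/\delta)}\log\log K+\sqrt D\,\zeta K\big).$$

*Proof of Theorem 4.1.* By Lemmas A.2 and A.3(b), the class $\Pi$ contains an $\eta$-optimal policy. By Lemma A.3(c) and $\varepsilon^2\le\eta$, a maximizer of $\hat J$ is $3(\varepsilon+\eta)$-optimal. It thus suffices to have $\varepsilon,\eta\le\alpha/(6H)$. By (2), this holds when
$$n\ge CL^2\big(d^4H^6/\alpha^2+d^{12}H^7/\alpha\big).$$
Multiplying by $2dH+1$ gives the number of episodes. ∎

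*Proof of Theorem 4.2.* The three calls use $3(H+1)$ batches. The batch of step 4 with $k=\lceil\log_2\log_2K\rceil$ has length at least $K$, so no later batch is run. All lengths depend only on $d$, $H$ and $K$.

Apply Lemma A.3 to each call, conditionally on the past. By Lemma A.4, pruning preserves $J^*$, and every policy available after the $i$-th pruning is $\gamma_i$-optimal. Since $\min\{1,\eta\}\le\sqrt\eta=64d^4H\varepsilon$, we have $\gamma_i=O(d^5H^2\varepsilon_i)$.

Let $n_i$ be the input of call $i$. Each of $n_1$, $n_2/\sqrt{n_1}$ and $n_3/\sqrt{n_2}$ is $O(K^{4/9})$. The three calls therefore incur regret at most
$$3dH(n_1+n_2\gamma_1+n_3\gamma_2)=O(d^8H^5LK^{4/9}).$$

Lemma A.5, applied to call 3 with $\gamma'=\gamma_2$, gives the hypothesis of Lemma A.6. We have $\varepsilon_3=O(d^2H^2LK^{-7/18})$ and $\gamma_2=O(d^7H^4LK^{-1/3})$. Hence
$$\zeta=O(d^{11/2}H^5L^2K^{-5/9}),\qquad \sqrt D\,\zeta K=O(d^6H^6L^2K^{4/9}).$$
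Finally, $\eta_3=O(d^{12}H^6L^2K^{-7/9})$, so
$$K\Big(J^*-\sup_\Pi J\Big)\le K\min\{1,\eta_3\}\le K\eta_3^{5/7}=O(d^9H^5L^2K^{4/9}).$$
Add these terms to the bound of Lemma A.6, and multiply by $H$ to restore the scale. The four failure probabilities sum to $\delta$. ∎

*Proof of Theorem 5.1.* Each call runs at most $2dH+1$ consecutive blocks of episodes, with one deterministic policy per block. Each batch of step 4 runs at most $4D$ such blocks. ∎

### A.1 Proof of Lemma A.1

Choose finitely many policies whose stage-$h$ parameters span $U_h$. For such a policy $\nu$, let
$$\rho(s)=\max_aQ_h^\nu(s,a)-\min_aQ_h^\nu(s,a).$$
The sets $\{\rho>0\}$ together cover $\mathcal R_h$. By linearity, we may assume that $f$ is supported on one of them.

Suppose first that $|f|\le\rho$. Define policies $\pi^+$ and $\pi^-$ that follow $\pi$ before stage $h$ and $\nu$ after stage $h$. At stage $h$, let them randomize between a best and a worst action for $Q_h^\nu$, in such a way that $V_h^{\pi^+}-V_h^{\pi^-}=f$. Then
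$$\mathbb E_\pi[f(s_h)\mid s_g=s,a_g=a]=Q_g^{\pi^+}(s,a)-Q_g^{\pi^-}(s,a),$$
which has the required form.

By scaling, the claim holds for $f\,\mathbf 1\{|f|\le j\rho\}$ for every $j$. Let $j\to\infty$ and use bounded convergence. The space of functions $\{\langle\phi_g,\theta\rangle:\theta\in U_g\}$ is finite-dimensional, so it is closed under pointwise limits. ∎

### A.2 Proof of Lemma A.2

Consider either the true reward or the terminal reward $f(s_h)$. In the second case, consider only stages $l<h$. By Assumption 3.1 or Lemma A.1, the optimal action-value function at stage $l$ has a parameter $\theta_l^*\in U_l$. Let $\sigma_l^*\in\Sigma_l$ be the greedy rule with $w=\theta_l^*$ and $W=\mathbb R^d$. Then
$$V_l^*(s)-Q_l^*(s,\sigma_l^*(s))\le F_l(s).$$
Indeed, if $s\notin\mathcal R_l$, all actions have the same value. If $s\in\mathcal R_l$ and $F_l(s)<1$, all actions are eligible, so $\sigma_l^*(s)$ is optimal. Otherwise $F_l(s)=1$, and all values lie in $[0,1]$.

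Both claims now follow from (1), applied to the policy that uses the rules $\sigma_l^*$. ∎

### A.3 Proof of Lemma A.4

Put $\beta=\varepsilon+\eta\ge\varepsilon+\varepsilon^2$, and let $\theta_h^*$ be the parameter of $Q_h^*$. Lemmas A.2 and A.3 give $|\hat v-v|\le2\beta$ for every prefix. Also,
$$v(\pi,\sigma)-v(\pi,\pi_h^0)=\mathbb E_\pi\langle\theta_h^*,\psi^\sigma(s_h)\rangle.$$
The integrand is an admissible test bounded by one, so $m_h^\pi$ estimates its mean to within $\beta$. Thus $\theta_h^*\in\mathcal C_h$, and all optimal actions are kept.

Let $G_h(s)$ be the largest value of $V_h^*(s)-Q_h^*(s,a)$ over the remaining actions. It is admissible and lies in $[0,1]$. By the pruning rule,
$$G_h(s)\le2\sup_{u\in\mathcal C_h-\theta_h^*}\ \max_a|\langle u,\psi_h(s,a)\rangle|.$$

View $\mathcal C_h-\theta_h^*$ as a set of linear functionals on the span of the vectors $\psi_h(s,a)$. It is bounded. Choose from it a basis $u_1,\dots,u_r$ of its span, with $r\le d$, whose absolute determinant is at least half the supremum. By Cramer's rule, every element is a combination of the $u_i$ with coefficients in $[-2,2]$.

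Let $\sigma_{i,\pm}\in\Sigma_h$ be the greedy rule with $w=\pm u_i$ and $W=U_h$, and let $t_{i,\pm}=\langle\pm u_i,\psi^{\sigma_{i,\pm}}\rangle$. These are admissible tests with values in $[0,2]$. All actions are eligible at the states of $\mathcal R_h$ where $F_h<1$, so
$$G_h\le F_h+4\sum_{i,\pm}t_{i,\pm}.$$
For $\pi\in\Pi_{<h}$, condition (6) gives $m_h^\pi[t_{i,\pm}]\le10\beta$. Lemma A.3(a), applied to $t_{i,\pm}/2$, then gives $\mathbb E_\pi t_{i,\pm}\le12\beta$. By Lemma A.2,
$$q(G_h)\le96d\beta+\sum_{g\le h}p_g\le97d\beta.$$
Summing over $h$ and using (1) proves the lemma. ∎

### A.4 Proof of Lemma A.5

Let $\theta_h^0$ be the parameter of $\pi^0$, and let $t_h=\langle\theta_h^0,\psi^{\pi_h}\rangle$. This is an admissible test bounded by one. By (1),
$$J(\pi)=J(\pi^0)+\sum_h\mathbb E_\pi t_h(s_h).$$
Moreover,
$$|t_h(s)|\le\big[V_h^*(s)-Q_h^{\pi^0}(s,\pi_h(s))\big]+\big[V_h^*(s)-V_h^{\pi^0}(s)\big].$$
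Under any policy for the first $h-1$ stages, the mean of each bracket is the difference between the values of two policies. It is therefore at most $\gamma'$, and $q(t_h)\le2\gamma'$. Lemma A.3(a) now gives the claim with $\vartheta=(J(\pi^0),\theta_1^0,\dots,\theta_H^0)$. ∎

### A.5 Proof of Lemma A.6

Let $r\le D$ be the dimension of the span of $\mathcal X_k$. Kiefer and Wolfowitz (1960) give a distribution with second moment matrix $M$ such that $x^\top M^{-1}x\le r$ on $\mathcal X_k$, with equality on its support. By Batson et al. (2012), one can reweight at most $4r$ support points to obtain a matrix $M'$ with $M\preceq M'\preceq9M$. The total weight is $\operatorname{tr}(M^{-1}M')/r\le9$. Normalizing the weights gives $p$.

Let $x_i$ be the arms used in the fit. There are at most $N_k+4D\le2N_k$ of them. Let $\xi_i$ be the centered returns and $\Lambda=\sum_ix_ix_i^\top$. The $\xi_i$ are independent given the past. Hoeffding's inequality in each coordinate, with a union bound over coordinates and batches, gives
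$$\Big\|\Lambda^{-1/2}\sum_ix_i\xi_i\Big\|_2=O\big(\sqrt{D\log(K/\delta)}\big)$$
with probability at least $1-\delta/4$. Here we may assume $D\le K$, since otherwise the lemma is trivial.

The misspecification adds at most $\sqrt{2N_k}\,\zeta$ to this norm. For $x\in\mathcal X_k$ we have $x^\top\Lambda^{-1}x\le9D/N_k$, and hence $|\langle x,\hat\vartheta-\vartheta\rangle|\le w_k$.

So a maximizer of $\langle x,\vartheta\rangle$ is never removed, and every policy run in batch $k\ge2$ is within $4w_{k-1}+2\zeta$ of $\sup_\Pi J$. The terms involving $\zeta$ sum to $O(\sqrt D\,\zeta K)$. The first batch costs $O(D+\sqrt K)$, and a batch with $N_k=4D$ costs $O(D)$. Every other batch satisfies $N_k/\sqrt{N_{k-1}}\le2\sqrt K$, so its remaining cost is $O(D\sqrt{K\log(K/\delta)})$. Summing over the batches finishes the proof. ∎

## Appendix B. Proof of Lemma A.3

We first record the deterministic properties of Algorithm 1. Part (c) is the reason for correcting the flows.

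**Lemma B.1.** *For every $h$, the following hold.*

*(a) Step (b) terminates, $\tilde Z_h$ is invertible, and $|c_e^\pi|\le4$ for all $e\in\mathcal E_h$.*

*(b) Every probe $(\sigma,\chi)$ used in $\mathcal E_h$ satisfies $\|\chi(s)\psi^\sigma(s)\|_{Z_h}\le d\kappa F_h(s)$ for all $s\in\mathcal R_h$.*

*(c) If every $\theta\in U_h$ passes (4) for $e$, then $\tilde z_e-z_e\in U_h^\perp$.*

Call stage $g$ *balanced* if
$$m_g^\pi[\psi^{\pi_g}]-\sum_{e\in\mathcal E_g}c_e^\pi z_e\in U_g^\perp\quad\text{for all }\pi\in\Pi_{<g+1}.\tag{7}$$
The next lemma shows that errors do not compound across balanced stages.

**Lemma B.2.** *There is an event of probability at least $1-\delta/4$ on which the following hold.*

*(a) If all stages before $h$ are balanced, then Lemma A.3(a) holds at stage $h$. If all stages are balanced, then Lemma A.3(c) holds.*

*(b) For every experiment $e\in\mathcal E_h$ with prefix $\pi$ and every test $t$ at stage $h$,*
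$$|\hat{\mathbb E}_e^+t(s_h)-\mathbb E_\pi t(s_h)|\le\varepsilon\sqrt{q(t)}+\varepsilon^2.$$

*Proof of Lemma A.3.* Work on the event of Lemma B.2. We show by induction on $h$ that $p_h\le\eta/H$ and that stage $h$ is balanced. Assume both claims for the earlier stages, so that Lemma A.3(a) holds at stage $h$.

*The bound on $p_h$.* Let $(\sigma,\chi_{k,\pm})$ be the $2d$ frontier $Z_h$-probes with $W=U_h$, and put
$$t_{k,\pm}=\pm\chi_{k,\pm}\,(Z_h^{-1}\psi^\sigma)_k/\kappa.$$
These are admissible tests, and they satisfy $0\le t_{k,\pm}\le F_h\le\sum_{k,\pm}t_{k,\pm}$. Since step (b) has stopped, $m_h^\pi[t_{k,\pm}]\le2/\kappa$ for every $\pi\in\Pi_{<h}$. With $q=q(F_h)$, we obtain
$$p_h\le2d\Big(\frac2\kappa+\varepsilon\sqrt q+\varepsilon^2\Big)\le\frac\eta{2H}+\frac q{4H}+6d^2H\varepsilon^2\le\frac{3\eta+q}{4H}.$$
The second step uses $2d\varepsilon\sqrt q\le q/(4H)+4d^2H\varepsilon^2$, and the third uses (2).

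Lemma A.2 gives $q\le p_h+(H-1)\eta/H$. Substituting this and rearranging yields
$$p_h\le\eta/H,\qquad q(F_h)\le\eta.$$

*Balance.* Fix an experiment $e=(\pi,\sigma,\chi)$ in $\mathcal E_h$ that is not a dummy. Fix also $\theta\in U_h$, a subspace $W$ and $k\in[d]$. The set $E=\mathcal R_h(\operatorname{span}\theta)\setminus\mathcal R_h(W)$ lies in $\mathcal R_h$. By Lemma B.1(b),
$$t=\mathbf 1_E\,\chi\,(Z_h^{-1}\psi^\sigma)_k/(d\kappa)$$
is an admissible test with $|t|\le F_h$.

Both $m_h^\pi[t]$ and $\hat{\mathbb E}_e^+t$ are therefore within $\varepsilon\sqrt\eta+\varepsilon^2\le2\varepsilon\sqrt\eta$ of $\mathbb E_\pi t$. It follows that
$$\|\mu_e(E)\|_{Z_h}\le4d\kappa\varepsilon\sqrt\eta=\frac{32d^2H\varepsilon}{\sqrt\eta}=\frac1{2d^2}.$$
So every $\theta\in U_h$ passes, and Lemma B.1(c) gives $\tilde z_e-z_e\in U_h^\perp$. For a dummy this difference is zero. Step (e) gives $m_h^\pi[\psi^{\pi_h}]=\sum_ec_e^\pi\tilde z_e$ for all $\pi\in\Pi_{<h+1}$, so (7) holds at stage $h$.

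This completes the induction. Parts (a) and (c) now follow from Lemma B.2(a). ∎

### B.1 Proof of Lemma B.1

(a) We use induction on $h$. The earlier coefficients are bounded and the data contain finitely many states, so the possible predicted flows form a bounded set. By Cramer's rule, each addition to the list more than doubles $|\det Z_h|$. Hence step (b) terminates.

Choose a basis $\theta_1,\dots,\theta_r$ of $\bar U_e$ consisting of passing vectors. Then $\mathcal R_h(\bar U_e)$ is the disjoint union of the $r\le d$ sets
$$\mathcal R_h(\operatorname{span}\theta_i)\setminus\mathcal R_h(\operatorname{span}\{\theta_1,\dots,\theta_{i-1}\}).$$
By (4) and (5), $\|\tilde z_e-\hat z_e\|_{Z_h}\le1/(2d)$. So $Z_h^{-1}\tilde Z_h-I$ has operator norm at most $1/2$ on $\ell_\infty$. Thus $\tilde Z_h$ is invertible and $\|\tilde Z_h^{-1}x\|_\infty\le2\|x\|_{Z_h}$ for every $x$.

The vector $m_h^\pi[\psi^{\pi_h}]$ is the predicted flow of a greedy $Z_h$-probe, so its $Z_h$-norm is at most $2$. This gives $|c_e^\pi|\le4$.

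(b) The probe is a $Z$-probe for some earlier matrix $Z$ whose columns are flows in the list. Because $Z_h$ has the largest absolute determinant, each of these columns has $Z_h$-norm at most one. Thus $\|x\|_{Z_h}\le d\|x\|_Z$ for every $x$, and for $s\in\mathcal R_h$,
$$\|\chi(s)\psi^\sigma(s)\|_{Z_h}\le\min\Big\{d\kappa,\ \max_a\|\psi_h(s,a)\|_{Z_h}\Big\}\le d\kappa F_h(s).$$

(c) We have $z_e=\hat z_e+\mu_e(\mathcal S)$, so $z_e-\tilde z_e=\mu_e(\mathcal S\setminus\mathcal R_h(\bar U_e))$. This is a linear combination of vectors $\psi_h(s,a)$ with $s\notin\mathcal R_h(\bar U_e)$. All of them are orthogonal to $\bar U_e$, which contains $U_h$. ∎

### B.2 Proof of Lemma B.2

We use the following relative deviation bound (Haussler, 1992; Li et al., 2001). This form follows by applying their bound to positive and negative parts, at dyadic values of the relative accuracy.

**Lemma B.3.** *Let $\mathcal G$ be a class of $[-2,2]$-valued functions with pseudo-dimension at most $p\ge1$, and put $P=p\log(2n)+\log(1/\delta')$. Given $n$ independent and identically distributed samples, with probability at least $1-\delta'$ every $X\in\mathcal G$ satisfies*
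$$|\hat{\mathbb E}X-\mathbb EX|\le C\Big(\sqrt{\frac{P\,\mathbb E|X|}n}+\frac Pn\Big).$$

*Complexity of the tests.* A test is specified by one of $O(d)$ discrete choices and by $O(d^2)$ real parameters. These are the entries of $Z^{-1}$, the vectors $w$ and $u$, and spanning lists for three subspaces.

Fix a state $s$ and a threshold $y$, and abbreviate $\psi_a=\psi_h(s,a)$. Given the discrete choice, whether $t(s)>y$ is determined by the signs of
$$(Z^{-1}\psi_a)_k\pm(Z^{-1}\psi_{a'})_{k'},\qquad (Z^{-1}\psi_a)_k\pm\kappa,\qquad \langle w,\psi_a-\psi_{a'}\rangle,$$
$$\langle\theta,\psi_a\rangle,\qquad \langle u,\psi_a\rangle-y,\qquad \kappa\langle u,\psi_a\rangle\pm y(Z^{-1}\psi_a)_k,$$
where $\theta$ ranges over the spanning lists. These are $O(d^2A^2)$ affine functions of the parameters.

Counting the faces of a hyperplane arrangement shows that $j$ state–threshold pairs admit at most $(2jdA)^{O(d^2)}$ patterns. The tests therefore have pseudo-dimension $O(d^2\log(2dA))$. Multiplying them by a fixed nonnegative function does not increase it.

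*The good event.* Each data set consists of $n$ independent episodes, whose policy and weight $\chi$ are fixed before they are collected. Apply Lemma B.3 conditionally on the past, with a union bound over the data sets and stages. With probability at least $1-\delta/4$, every data set satisfies
$$|\hat{\mathbb E}X-\mathbb EX|\le C\Big(dL\sqrt{\frac{\mathbb E|X|}n}+\frac{d^2L^2}n\Big)\tag{8}$$
for all $X$ of the form $t(s_l)$, $\chi(s_g)t(s_l)$ or $\chi(s_g)\sum_{l\ge g}r_l$. Here $t$ is any test and $g$ is the stage of the experiment. For the first batch we take $\chi\equiv1$ and $g=1$. This proves part (b) for large $C_0$.

*An exact error identity.* For part (a), we treat two objectives together.

- The terminal reward $t(s_h)$, where $t$ is an admissible test with $|t|\le1$. Put $q=q(t)$.
- The true reward. Put $h=H+1$ and $q=1$.

Fix $\pi\in\Pi_{<h}$. Let $I$ be its value for the chosen objective, and let $\hat I$ be the corresponding estimate in (3). Let $R_g$ be the part of the objective collected from stage $g$ on, and let $R_0$ be all of it.

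By Lemma A.1 or Assumption 3.1, the action-value function of $\pi$ for this objective at a stage $g<h$ is $\langle\phi_g,\theta_g\rangle$ with $\theta_g\in U_g$. Its absolute value is at most one. For $0\le g<h$, define
$$Y_g=R_g+\sum_{g<l<h}\langle\theta_l,\psi^{\pi_l}(s_l)\rangle.$$

Suppose a trajectory follows $\pi^0$ after stage $g$. Then the summand at stage $l$ equals $V_l^\pi(s_l)-Q_l^\pi(s_l,a_l)$, where the values refer to the chosen objective. Telescoping the Bellman equations gives $\mathbb E[Y_g\mid s_g,a_g]=\langle\phi_g(s_g,a_g),\theta_g\rangle$ for $g\ge1$, and $\mathbb E_{\pi^0}Y_0=I$.

Consequently, for each $e\in\mathcal E_g$ that is not a dummy, the quantity
$$\xi_e=\Delta_e[Y_g]-\langle\theta_g,z_e\rangle$$
becomes zero when the empirical averages are replaced by expectations. For a dummy, the same formula gives $|\xi_e|\le1/n$.

By (3) and then (7),
$$\hat{\mathbb E}^0[Y_0]+\sum_{g<h}\sum_{e\in\mathcal E_g}c_e^\pi\Delta_e[Y_g]=\hat I+\sum_{l<h}\langle\theta_l,m_l^\pi[\psi^{\pi_l}]\rangle=\hat I+\sum_{l<h}\sum_{e\in\mathcal E_l}c_e^\pi\langle\theta_l,z_e\rangle.$$
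Rearranging gives
$$\hat I-I=\big(\hat{\mathbb E}^0[Y_0]-\mathbb E_{\pi^0}Y_0\big)+\sum_{g<h}\sum_{e\in\mathcal E_g}c_e^\pi\,\xi_e.\tag{9}$$

*Bounding the terms.* The first term of (9), and each $\xi_e$ other than those of the dummies, is a sum of $O(H)$ deviations covered by (8). We claim that each variable $X$ involved has $\mathbb E|X|\le2q$.

This is clear for the objective itself, and for all terms when $q=1$. In the terminal case, every other term is bounded in absolute value by an expression of the form
$$|\langle\theta_l,\psi^\sigma(s)\rangle|\le\mathbb E_\pi\big[|t(s_h)|\ \big|\ s_l=s,a_l=\sigma(s)\big]+\mathbb E_\pi\big[|t(s_h)|\ \big|\ s_l=s,a_l=\pi_l^0(s)\big].$$
Averaging either summand over the data distribution of $s_l$ gives $\mathbb E_\nu|t(s_h)|$ for some policy $\nu$. This is at most $q$, which proves the claim.

Lemma B.1(a) gives $\sum_e|c_e^\pi|\le4dH$. Hence (8) and (9) yield
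$$|\hat I-I|\le CdH^2\Big(dL\sqrt{\frac qn}+\frac{d^2L^2}n\Big)\le\varepsilon\sqrt q+\varepsilon^2$$
for a large enough $C_0$. The bound (8) is uniform over tests, so this holds simultaneously for all $\pi$ and $t$, including those that depend on the data. ∎
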